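\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\usepackage{parskip}

\newcommand{\qed}{\hspace*{\fill}$\square$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Var}{Var}
\def\R{\mathbb R}
\def\cP{\mathcal P}
\def\cL{\mathcal L}

\title{Fluctuations and Density of the Ground State\\ of the Mean Field Lattice Gas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the ground state of the mean field lattice gas, that is, Unconstrained Binary Quadratic Programming with random coefficients. For i.i.d.\ couplings with any fixed law of mean zero and variance one, we prove a central limit theorem for the ground state energy. The limiting variance is positive and does not depend on the law. For Gaussian couplings we prove that moderate and large deviations, on both sides of the mean, have exact exponential rates, and that the density of the minimizer converges almost surely, as conjectured by Scoppola and Troiani. We also show that the limiting energy per particle is larger than $-0.4241$.
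\end{abstract}

\section{Introduction}

The subject of this paper is the distribution of the minimum of the Hamiltonian
\begin{equation}\label{ham}
H(\eta)=\frac1{\sqrt N}\sum_{i,j=1}^N J_{ij}\eta_i\eta_j,\qquad \eta\in\{0,1\}^N .
\end{equation}
The couplings $J_{ij}$ are always i.i.d., with mean $0$, variance $1$ and a law that does not depend on $N$. When this law is normal we speak of the \emph{Gaussian case}. We write $|\eta|=\sum_i\eta_i$ and
$$
\min_\eta H(\eta)=H(\eta^*)=-M_N=-Nm_N,\qquad \Delta_N=M_N-E(M_N).
$$

Scoppola and Troiani \cite{ST} studied the Gaussian case. Their main theorem is the bound
\begin{equation}\label{old}
P(|\Delta_N|>Nz)\le e^{-CNz^2}
\end{equation}
for some $C>0$. They also obtained the upper estimate $0.562$ for $m_N$, and they proposed the following statement, with the numerical values $\bar m\approx0.42$ and $\bar\alpha\approx0.62$.

{\bf Conjecture} (\cite{ST})

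{\it In the Gaussian case $m_N$ and $|\eta^*|/N$ converge almost surely to constants $\bar m>0$ and $\bar\alpha\in(0,1)$.}

The existence of $\bar m$ follows from Panchenko's Parisi formula for general spins \cite{P05,P18}. Isopi, Scoppola and Troiani \cite{IST} point this out, and they attribute the existence of $\bar\alpha$ to the same formula. That formula, however, is a supremum over the density. To deduce that the density converges one has to know that the supremum is attained at a single point, and we are not aware of an earlier proof of this. The paper \cite{IST} also shows that $m_N\to\bar m$ in probability for every law of the couplings, and it gives exponential concentration for strictly subgaussian laws. These results bound the fluctuations from above only.

More is known for spins in $\{-1,1\}$ with Gaussian couplings. For even mixed $p$-spin models in an external field, Chen, Dey and Panchenko \cite{CDP} proved a central limit theorem for the free energy, and Chen, Handschy and Lerman \cite{CHL} proved one for the ground state energy. Both proofs go through disorder chaos. Chen, Guionnet, Ko, Lacroix-A-Chez-Toine and Mourrat \cite{CGKLM} found the large deviations of the maximal energy above its typical value. These theorems do not cover \eqref{ham}: in the variables $2\eta_i-1$ the lattice gas has an external field which is a function of the couplings, and the variance of $H(\eta)$ depends on $\eta$.

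In Section~\ref{flu} we prove that there is a constant $\sigma>0$ such that, for every law of mean $0$ and variance $1$,
$$
\frac{\Delta_N}{\sqrt N}\longrightarrow\mathcal N(0,\sigma^2)\quad\text{in distribution.}
$$
No moment beyond the second is needed, and disorder chaos is not used. The proof rests on one property of the Gaussian case, which is established in the remaining sections.

In Section~\ref{den} we prove the conjecture. We normalize the quadratic form by $\sqrt{|\eta|}$ in place of $\sqrt N$. The comparison of Guerra and Toninelli \cite{GT} then applies to subsystems of different densities, and it shows that the optimum at fixed density is a strictly log-concave function of the density.

In Section~\ref{low} we apply Guerra's interpolation \cite{G} to the normalized model. Together with the lower bound of \cite{P18}, it expresses $\bar m$ as an infimum, with no supremum over the density. The simplest trial function gives $\bar m<0.4241$.

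In Section~\ref{dev} we replace \eqref{old}, in the Gaussian case, by asymptotic equalities. Both tails have a large deviation rate at speed $N$, and
$$
P(\pm\Delta_N>Nz)=\exp\Big(-(1+o(1))\frac{Nz^2}{2\sigma^2}\Big)\qquad\text{for }N^{-1/2}\ll z\ll1 .
$$
The constant $\sigma$ is characterized by a variational problem and the rate function is obtained as a limit. We do not have a closed form for either.

\section{Gaussian fluctuations of the minimum energy}
\label{flu}

Changing $J$ into $-J$ preserves our assumptions. From now on we therefore take $M_N=\max_\eta H(\eta)$, and $\eta^*$ is the first maximizer in lexicographic order. We denote by $Z$ a standard Gaussian variable and by $\Psi$ its distribution function. For a random variable $V$ we put
$$
L_a(V)=\frac1a\log E(e^{aV})\quad(a\ne0),\qquad L_0(V)=E(V).
$$
For every real $a$, the functional $L_a$ is monotone in $V$ and additive over independent variables.

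\begin{theorem}\label{clt}
There is a constant $\sigma>0$, given by \eqref{sigma} below, such that for i.i.d.\ couplings with any fixed law of mean $0$ and variance $1$,
$$
\frac{\Var(M_N)}N\to\sigma^2,\qquad \frac{\Delta_N}{\sqrt N}\to\mathcal N(0,\sigma^2)\quad\text{in distribution.}
$$
\end{theorem}

\emph{Proof}:

Label the couplings $J_1,\dots,J_{N^2}$, with $l$ corresponding to the pair $i(l),j(l)$. Write $M(x)$ for the maximum of \eqref{ham} when the vector of couplings is $x$, and let $G$ be a standard Gaussian vector in $\R^{N^2}$. Theorem~\ref{tails}, whose proof does not depend on this section, states that the following limit exists for all $a$ and satisfies, with $\sigma>0$,
\begin{equation}\label{psi}
\psi(a):=\lim_{N\to\infty}\frac1NL_a(M(G))=\bar m+\frac{\sigma^2}2a+o(a)\qquad(a\to0).
\end{equation}
We will use both signs of $a$.

The first step carries \eqref{psi} over to the couplings $J$. It is a version with drift of the Lindeberg-type arguments used for the mean in \cite{CH,IST}. Let $\mathcal F_l$ be generated by $J_1,\dots,J_l$, and call a random vector $v$ \emph{predictable} if each $v_l$ is $\mathcal F_{l-1}$-measurable.

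\begin{lemma}[shifted disorder]\label{shift}
Fix $a\in[-1,1]$. There are Borel functions $B_l:\R^{l-1}\to[0,N^{-1/2}]$, depending on $N$ and $a$, with the following property. If $v$ is predictable, $|v_l|\le2N^{-1/2}$, and $b_l=B_l(J_1+v_1,\dots,J_{l-1}+v_{l-1})$, then
\begin{equation}\label{shifteq}
M(J+v)=N\psi(a)+b\cdot v-\frac a2\|b\|^2+o(N),
\end{equation}
where the error is $o(N)$ in $L^1$, uniformly in $v$.
\end{lemma}

\emph{Proof.} Fix $\beta>0$ and let $F=\beta^{-1}\log\sum_\eta e^{\beta H(\eta)}$, as a function of the couplings. Then $0\le F-M\le N\beta^{-1}\log2$. Define
$$
U_l(x_1,\dots,x_l)=L_a\big(F(x_1,\dots,x_l,G_{l+1},\dots,G_{N^2})\big).
$$
Freeze $x_1,\dots,x_{l-1}$ and call $U(t)$ the resulting function of $x_l=t$. The $j$-th derivative of $F$ in $x_l$ is $\beta^{j-1}N^{-j/2}$ times the $j$-th Gibbs cumulant of $\eta_{i(l)}\eta_{j(l)}\in\{0,1\}$. Differentiating under the expectation, we get
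$$
0\le U'\le N^{-1/2},\qquad |U''|\le C_\beta N^{-1},\qquad|U'''|\le C_\beta N^{-3/2}.
$$
Put $B_l=U'(0)$ and $c_l=U''(0)$. Since $|U(Z)-U(0)|\le|Z|/\sqrt N$, a cumulant expansion gives
$$
U_{l-1}=L_a(U(Z))=U(0)+\frac{c_l}2+\frac a2B_l^2+O_\beta(N^{-3/2}).
$$
Evaluating at $x=J+v$ and using Taylor's formula for $U(J_l+v_l)$, we find
$$
U_l-U_{l-1}=b_lv_l-\frac a2b_l^2+b_lJ_l+\frac{c_l}2(J_l^2-1)+\varepsilon_l,
$$
$$
|\varepsilon_l|\le C_\beta\Big(\frac{1+|J_l|}{N^{3/2}}+\frac{J_l^2}N\min\Big\{1,\frac{|J_l|}{\sqrt N}\Big\}\Big).
$$
Now sum over $l$. By dominated convergence $\sum_lE|\varepsilon_l|=o(N)$. The vectors $b$ and $c$ are predictable, so $\sum_lb_lJ_l$ has $L^2$ norm at most $\sqrt N$. For any $\delta>0$ we can split $J_l^2-1$ into a bounded centered variable and a variable of $L^1$ norm at most $\delta$. Hence $E|\sum_lc_l(J_l^2-1)|\le C_{\beta,\delta}+C_\beta\delta N$, and this sum is also $o(N)$.

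Since $U_{N^2}=F(J+v)$ and $U_0=L_a(F(G))$, the error in \eqref{shifteq} has $L^1$ norm at most $2N\beta^{-1}\log 2+o(N)$, uniformly in $v$. Letting $\beta$ grow slowly enough with $N$ proves the lemma.

Taking $a=0$ and $v=0$ we see that $m_N\to\bar m$ in $L^1$. Define
$$
d_l=\frac{\eta^*_{i(l)}\eta^*_{j(l)}}{\sqrt N},\qquad u_l=E(d_l\mid\mathcal F_{l-1}),\qquad Q_N=\frac{\|u\|^2}N,\qquad T_N=\frac{d\cdot u}N .
$$
Then $Q_N,T_N\in[0,1]$ and $E(T_N)=E(Q_N)$. Using $\eta^*$ as a trial configuration, we have for every $v$
\begin{equation}\label{sub}
M(J+v)\ge M(J)+d\cdot v .
\end{equation}

\begin{lemma}[limit of $Q_N$]\label{qv}
$Q_N\to\sigma^2$ in probability.
\end{lemma}

\emph{Proof.} Let $w(a)=2(\psi(a)-\bar m)/a$, so that $w(a)\to\sigma^2$ as $a\to0$.

Take first $a\in[-1,0)$, and define $v$ recursively by $v_l=ab_l$. By \eqref{shifteq} and \eqref{sub},
$$
a\,d\cdot b\le N(\psi(a)-\bar m)+\frac a2\|b\|^2+o(N).
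$$
Multiply by the negative number $2/(aN)$ and take expectations. As $b$ is predictable, $E(d\cdot b)=E(u\cdot b)$, and so
$$
E(Q_N)\ge\frac1NE\big(2u\cdot b-\|b\|^2\big)\ge w(a)-o(1).
$$
Therefore $\liminf_NE(Q_N)\ge\sigma^2$.

Take next $a\in(0,1]$, $\theta\in[0,2]$ and $v=a\theta u$. Since $b\cdot v-\frac a2\|b\|^2\le\|v\|^2/(2a)$, the same two relations give
$$
2\theta T_N-\theta^2Q_N\le w(a)+o(1),
$$
with an error tending to zero in $L^1$. Let $(T,Q)$ be a limit in distribution of $(T_N,Q_N)$ along a subsequence. Sending $a$ to $0$, we obtain that almost surely
$$
2\theta T-\theta^2Q\le\sigma^2\qquad\text{for all }\theta\in[0,2].
$$
But $E(2T-Q)=E(Q)\ge\sigma^2$, so equality holds almost surely at $\theta=1$. This point is then an interior maximum of the left side, which forces $T=Q$. Thus $Q=\sigma^2$, and the lemma follows.

It remains to compare $\Delta_N$ with the martingale $S_N=\sum_lu_lJ_l$.

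\begin{lemma}[estimate of $\Delta_N-S_N$]\label{lin}
$E\big((\Delta_N-S_N)^2\big)=o(N)$.
\end{lemma}

\emph{Proof.} Fix $l$ and let $J_l',J_l''$ be independent copies of $J_l$. We mark with one or two primes the quantities computed with $J_l'$ or $J_l''$ in place of $J_l$. Put
$$
R_l=M-M'-(J_l-J_l')d_l'' .
$$
Since $J_l'$ is centered and independent of $d_l''$,
$$
E(R_l\mid\mathcal F_l)=E(M\mid\mathcal F_l)-E(M\mid\mathcal F_{l-1})-u_lJ_l .
$$
These are the martingale increments of $\Delta_N-S_N$. It is thus enough to show that $\sum_lE(R_l^2)=o(N)$.

By \eqref{sub},
\begin{equation}\label{mono}
(J_l-J_l')d_l'\le M-M'\le(J_l-J_l')d_l .
\end{equation}
Hence $|R_l|\le|J_l-J_l'|/\sqrt N$, and $R_l=0$ when $d_l=d_l'=d_l''$. With $\pi_N=N^{-2}\sum_lP(d_l\ne d_l')$ we get, for every $K>0$,
$$
\frac1N\sum_lE(R_l^2)\le2K^2\pi_N+E\big((J_1-J_1')^2;\,|J_1-J_1'|>K\big).
$$
So we only need $\pi_N\to0$. By \eqref{mono} we have $(J_l-J_l')(d_l-d_l')\ge0$, and therefore
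$$
\frac1{\sqrt N}\sum_lE\big(|J_l-J_l'|;\,d_l\ne d_l'\big)=\sum_lE\big((J_l-J_l')(d_l-d_l')\big)=2E(J\cdot d).
$$
The right side equals $2E(M_N)=O(N)$. Moreover $d_l\ne d_l'$ implies $J_l\ne J_l'$. Consequently
$$
\pi_N\le P(0<|J_1-J_1'|\le\delta)+O(\delta^{-1}N^{-1/2})
$$
for every $\delta>0$, and the lemma is proved.

The conditional variances of the increments of $S_N/\sqrt N$ add up to $Q_N$. The Lindeberg condition holds, because $|u_l|\le N^{-1/2}$ gives
$$
\frac1N\sum_lE\big(u_l^2J_l^2;\,|u_lJ_l|>\varepsilon\sqrt N\big)\le E\big(J_1^2;\,|J_1|>\varepsilon N\big)\to0 .
$$
By Lemma~\ref{qv} and the martingale central limit theorem \cite[Chapter 3]{HH}, $S_N/\sqrt N$ converges in distribution to $\mathcal N(0,\sigma^2)$. Also $E(S_N^2)/N=E(Q_N)\to\sigma^2$. Lemma~\ref{lin} transfers both statements to $\Delta_N$. \qed

\section{The density of the ground state}
\label{den}

From here on the couplings are Gaussian unless we say otherwise. Define $X_N(0)=0$ and
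$$
X_N(\eta)=\frac1{\sqrt{|\eta|}}\sum_{i,j}J_{ij}\eta_i\eta_j,\qquad A(N,k)=E\Big(\max_{|\eta|=k}X_N(\eta)\Big).
$$
Thus $H(\eta)=\sqrt{|\eta|/N}\,X_N(\eta)$.

\begin{theorem}\label{density}
There is a continuous concave function $f$ on $[0,1]$, positive on $(0,1)$ and zero at the endpoints, such that $A(N,k)\le Nf(k/N)$, and $A(N,k_N)/N\to f(\alpha)$ whenever $k_N/N\to\alpha\in(0,1)$. The function $\sqrt\alpha f(\alpha)$ attains its maximum $\bar m>0$ at a single point $\bar\alpha\in(0,1)$. In the Gaussian case, almost surely,
$$
m_N\to\bar m,\qquad|\eta^*|/N\to\bar\alpha .
$$
For any other law of mean $0$ and variance $1$ the same limits hold in probability.
\end{theorem}

\emph{Proof}:

Split the sites into blocks of sizes $N_1,\dots,N_K$ and write $\eta=(\eta^1,\dots,\eta^K)$. Let $\widetilde X(\eta)=\sum_jX_{N_j}(\eta^j)$, with independent couplings in different blocks.

\begin{lemma}[comparison with independent blocks]\label{slep}
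For every nonempty set $S$ of configurations and all constants $c_\eta\ge0$, $t_\eta\in\R$, the variable $\max_{S}(c_\eta X_N(\eta)+t_\eta)$ is stochastically larger than $\max_S(c_\eta\widetilde X(\eta)+t_\eta)$.
\end{lemma}

\emph{Proof.} For two configurations put $k=|\eta|$, $k'=|\eta'|$, $r=\eta\cdot\eta'$, and define $k_j,k_j',r_j$ likewise in block $j$. With the convention $0/0=0$, two applications of the Cauchy--Schwarz inequality give
$$
E\big(X_N(\eta)X_N(\eta')\big)=\frac{r^2}{\sqrt{kk'}}\le\frac{(\sum_jr_j)^2}{\sum_j\sqrt{k_jk_j'}}\le\sum_j\frac{r_j^2}{\sqrt{k_jk_j'}}=E\big(\widetilde X(\eta)\widetilde X(\eta')\big).
$$
For $\eta=\eta'$ both ends equal $k$. The lemma is now Slepian's inequality.

In particular
$$
A(N_1+N_2,k_1+k_2)\ge A(N_1,k_1)+A(N_2,k_2),
$$
even when the densities $k_1/N_1$ and $k_2/N_2$ are different. We also have the standard bounds $0\le A(N,k)\le(2k\log\binom Nk)^{1/2}$. By Fekete's lemma, for rational $\alpha$ the ratio $A(N,\alpha N)/N$ converges to its supremum $f(\alpha)$ along the $N$ for which $\alpha N$ is an integer. Superadditivity makes $f$ concave on the rationals, and
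$$
0\le f(\alpha)\le\big(-2\alpha\log\alpha-2(1-\alpha)\log(1-\alpha)\big)^{1/2}.
$$
So $f$ extends to a continuous concave function vanishing at $0$ and $1$. It is positive in between because $A(2,1)>0$.

Let $k_N/N\to\alpha\in(0,1)$. For $0<k<n$, superadditivity and $A\ge0$ give
$$
A(N,k_N)\ge\min\Big\{\Big\lfloor\frac{k_N}k\Big\rfloor,\Big\lfloor\frac{N-k_N}{n-k}\Big\rfloor\Big\}A(n,k).
$$
Choosing $k/n$ close to $\alpha$ and $A(n,k)/n$ close to $f(\alpha)$, we get $A(N,k_N)/N\to f(\alpha)$.

The function $\frac12\log\alpha+\log f(\alpha)$ is strictly concave on $(0,1)$ and tends to $-\infty$ at both ends. Hence it has exactly one maximizer $\bar\alpha$.

Each $X_N(\eta)$ is a $\sqrt N$-Lipschitz function of $J$. By Gaussian concentration,
\begin{equation}\label{conc}
P\Big(\exists k:\ \big|\max_{|\eta|=k}X_N(\eta)-A(N,k)\big|>N\varepsilon\Big)\le2(N+1)e^{-N\varepsilon^2/2}.
\end{equation}
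The Borel--Cantelli lemma shows that almost surely $\liminf m_N\ge\bar m$ and, uniformly in $\eta$,
\begin{equation}\label{env}
H(\eta)/N\le\sqrt{\alpha}\,f(\alpha)+o(1),\qquad\alpha=|\eta|/N .
\end{equation}
Since $\bar\alpha$ is the only maximizer, both limits follow.

For a general law we have seen that $m_N\to\bar m$ in $L^1$. The proof of Lemma~\ref{shift} with $a=0$, $v=0$ applies unchanged to the maximum of $H$ over the configurations with $\big||\eta|/N-\bar\alpha\big|\ge\varepsilon$. It shows that this maximum is within $o(N)$, in $L^1$, of its Gaussian expectation. By \eqref{conc} the latter is at most $(\bar m-\delta)N$ for some $\delta>0$ and large $N$. So $\eta^*$ is among these configurations with vanishing probability. \qed

Concavity also allows us to replace the density by a chemical potential. Put
$$
Y_N(\lambda)=\max_\eta\big(X_N(\eta)+\lambda|\eta|\big)\ge0,\qquad y(\lambda)=\max_{\alpha\in[0,1]}\big(f(\alpha)+\lambda\alpha\big).
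$$
Theorem~\ref{density} and \eqref{conc} give $E(Y_N(\lambda))/N\to y(\lambda)$. For $\lambda>0$ and $t\ge0$ let
$$
g_\lambda(t)=\max_{\alpha\ge0}\sqrt\alpha\,(t-\lambda\alpha)=\Big(\frac{4t^3}{27\lambda}\Big)^{1/2}.
$$
For every realization of the couplings we have
\begin{equation}\label{dual}
m_N\le g_\lambda\big(Y_N(\lambda)/N\big).
\end{equation}
This is asymptotically sharp at $\bar\lambda=\bar m/(2\bar\alpha^{3/2})$. Indeed the smooth function $\bar m/\sqrt\alpha$ touches the concave function $f$ from above at $\bar\alpha$, where its slope is $-\bar\lambda$. Hence $\bar\alpha$ maximizes $f(\alpha)+\bar\lambda\alpha$, and
\begin{equation}\label{touch}
y(\bar\lambda)=3\bar\lambda\bar\alpha,\qquad g_{\bar\lambda}(y(\bar\lambda))=\bar m,\qquad g_{\bar\lambda}'(y(\bar\lambda))=\sqrt{\bar\alpha}.
\end{equation}

\section{Sharp lower estimates of the ground state energy}
\label{low}

In this section $\gamma$ is always a nondecreasing real step function on $[0,1)$, with value $\gamma_l$ on $[q_l,q_{l+1})$, where $0=q_0<\dots<q_n=1$. Negative values are allowed. Define $\Phi_\gamma(1,x)=x_+$ and
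$$
\Phi_\gamma(q,x)=L_{\gamma_l}\Big(\Phi_\gamma\big(q_{l+1},x+\sqrt{2(q_{l+1}-q)}\,Z\big)\Big),\qquad q_l\le q<q_{l+1}.
$$
We then set
$$
\cP(\gamma,\lambda)=\Phi_\gamma\Big(0,\lambda-\int_0^1q\gamma(q)\,dq\Big),\qquad p(a,\lambda)=\inf_{\gamma\ge a}\cP(\gamma,\lambda).
$$

\begin{theorem}\label{var}
In the Gaussian case the following statements hold for every $\lambda\in\R$.
\begin{enumerate}
\item[(i)] $L_a(Y_N(\lambda))\le Np(a,\lambda)$ for all $N$ and all $a\in\R$.
\item[(ii)] $p(0,\lambda)=y(\lambda)$.
\item[(iii)] There are constants $s,C$, depending on $\lambda$, such that $p(a,\lambda)\le p(0,\lambda)+sa+Ca^2$ for $|a|\le1$.
\end{enumerate}
Moreover
\begin{equation}\label{formula}
\bar m=\inf_{\lambda>0,\ \gamma\ge0}\Big(\frac{4\,\cP(\gamma,\lambda)^3}{27\lambda}\Big)^{1/2}<0.4241 .
\end{equation}
\end{theorem}

\emph{Proof}:

Let $\Phi^\beta_\gamma$ and $\cP^\beta$ be defined in the same way from the terminal condition $\beta^{-1}\log(1+e^{\beta x})$. Then $0\le\Phi_\gamma^\beta-\Phi_\gamma\le\beta^{-1}\log2$. Between the jumps of $\gamma$, the function $\Phi=\Phi^\beta_\gamma$ satisfies
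\begin{equation}\label{pde}
\Phi_q+\Phi_{xx}+\gamma\,\Phi_x^2=0,\qquad0\le\Phi_x\le1 .
\end{equation}

\emph{Part (i).} We adapt Guerra's interpolation \cite{G}. Its use for real powers of the partition function goes back to Talagrand \cite{T}.

Fix $\gamma\ge a$ and $\beta>\max\{\gamma_{n-1},0\}$, and put $\gamma_{-1}=a$, $\gamma_n=\beta$. Let $Z_l,Z_{l,i}$ be standard Gaussian variables, independent of each other and of $J$. For $t\in[0,1]$ define independent Gaussian vectors indexed by $\eta$: $\xi_{-1}(\eta)=\sqrt t\,X_N(\eta)$ and, for $0\le l<n$,
$$
\xi_l(\eta)=\sqrt{t|\eta|(q_{l+1}^2-q_l^2)}\;Z_l+\sqrt{2(1-t)(q_{l+1}-q_l)}\,\sum_i\eta_iZ_{l,i}.
$$
Let $C_l$ be the derivative in $t$ of the covariance matrix of $\xi_l$. In the notation of Lemma~\ref{slep}, for $0\le j\le n$ the matrix $D_j=\sum_{l=-1}^{j-1}C_l$ has entries
$$
D_j(\eta,\eta')=\frac{r^2}{\sqrt{kk'}}+q_j^2\sqrt{kk'}-2q_jr=\frac{(r-q_j\sqrt{kk'})^2}{\sqrt{kk'}}\ge0 .
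$$
The diagonal of $D_n$ vanishes, whatever the density.

For $x=(x_\eta)$ define
$$
V_n(x)=\frac1\beta\log\sum_\eta e^{\beta x_\eta},\qquad V_l(x)=L_{\gamma_l}\big(V_{l+1}(x+\xi_l)\big)\quad(-1\le l<n).
$$
Let $\widetilde E_l$ be the expectation over $\xi_l$ with density $\exp\gamma_l(V_{l+1}(x+\xi_l)-V_l(x))$. Put $\mu_l=\nabla V_l$ and $W_l=\nabla^2V_l+\gamma_l\mu_l\mu_l^T$. Differentiation and Gaussian integration by parts give
\begin{gather*}
\mu_l=\widetilde E_l\,\mu_{l+1},\qquad W_l=\widetilde E_l\big(W_{l+1}-(\gamma_{l+1}-\gamma_l)\mu_{l+1}\mu_{l+1}^T\big),\\
\partial_tV_l=\widetilde E_l\,\partial_tV_{l+1}+\tfrac12\operatorname{tr}(C_lW_l).
\end{gather*}
Each $\mu_l$ is a probability vector, and $W_n=\beta\operatorname{diag}(\mu_n)$, so that $\operatorname{tr}(D_nW_n)=0$. Iterating, with $\widetilde E=\widetilde E_{-1}\cdots\widetilde E_{n-1}$, we get
$$
\partial_tV_{-1}=-\frac12\sum_{j=0}^n(\gamma_j-\gamma_{j-1})\,\widetilde E\big(\mu_j^TD_j\mu_j\big)\le0 .
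$$
Only the ordering of the $\gamma_j$ enters here, and their signs play no role.

Take $x_\eta=h|\eta|$ with $h=\lambda-\int q\gamma$. At $t=0$ the sites decouple, and $V_{-1}=N\cP^\beta(\gamma,\lambda)$. At $t=1$ we insert $V_n(x')\ge x'_\eta$ in the recursion and obtain $V_0(x')\ge x'_\eta+|\eta|\int q\gamma$ for all $x'$ and $\eta$. Hence $V_{-1}\ge L_a(Y_N(\lambda))$. Letting $\beta\to\infty$ proves (i).

\emph{Part (ii).} By (i) we have $p(0,\cdot)\ge y$. For the converse we use \cite[Theorem 2]{P18}. Take there scalar spins uniform on $\{0,1\}$, the covariance function $\beta^2x^2/\alpha$ and the self-overlap $\alpha\in(0,1)$. With overlaps $\alpha q_l$, exponents $\gamma_l/\beta$ and multiplier $\beta h$, that theorem reads
\begin{multline*}
\lim_{\varepsilon\downarrow0}\liminf_{N\to\infty}\frac1{\beta N}E\log\sum_{||\eta|/N-\alpha|<\varepsilon}e^{\beta H(\eta)/\sqrt\alpha}\\
\ge\inf_{h\in\R,\ 0\le\gamma\le\beta}\Big(\Phi_\gamma^\beta(0,h)-\alpha h-\alpha\int_0^1q\gamma(q)\,dq\Big).
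\end{multline*}
By Theorem~\ref{density} and \eqref{conc}, the left side is at most $f(\alpha)+\beta^{-1}\log2$. The right side is at least
$$
p^*(\alpha):=\inf_\lambda\big(p(0,\lambda)-\alpha\lambda\big).
$$
Thus $p^*\le f$ on $(0,1)$. On $[0,1]$ the function $p^*$ is concave and at least $f$, and $f$ is continuous. Hence $p^*=f$ on all of $[0,1]$.

Next we check that $p(0,\cdot)$ is convex, by the argument of Auffinger and Chen \cite{AC}. Let $B$ be a standard Brownian motion. For $\gamma\ge0$, It\^o's formula, \eqref{pde} and the inequality $2u\Phi_x-\Phi_x^2\le u^2$ give
$$
\Phi^\beta_\gamma(0,h)=\max_uE\Big(\Phi_\gamma^\beta\Big(1,h+\sqrt2B_1+2\int_0^1\gamma u\,dq\Big)-\int_0^1\gamma u^2\,dq\Big).
$$
The maximum is over progressively measurable $u$ with values in $[0,1]$, and it is attained by the feedback $u=\Phi_x$. The terminal condition is convex, so the right side is jointly convex in $(\gamma,h)$. Therefore $\cP$ is jointly convex on $\{\gamma\ge0\}\times\R$, and $p(0,\cdot)$ is convex.

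Being nondecreasing and $1$-Lipschitz, $p(0,\cdot)$ has a subgradient $\alpha\in[0,1]$ at $\lambda$. Then $p(0,\lambda)=p^*(\alpha)+\alpha\lambda=f(\alpha)+\alpha\lambda\le y(\lambda)$.

\emph{Part (iii).} Take $\gamma\ge0$ with $\cP(\gamma,\lambda)\le p(0,\lambda)+1$. From $x_+\ge x$ we get $\cP(\gamma,\lambda)\ge\lambda+\int(1-q)\gamma$, and so
$$
\gamma(1/2)\le\Gamma:=8\big(p(0,\lambda)+1-\lambda\big),\qquad\Gamma\ge8 .
$$
Let $\rho=(1-\gamma)_+$ and $c=\gamma+a\rho$ with $|a|\le1$. The step function $c$ is nondecreasing and $c\ge a$. Moreover $|c|\le1$ on the initial interval $\{\gamma<1\}$, and $|c|\le\Gamma$ on $[0,1/2]$.

Regard $\Phi=\Phi_c^\beta$ as a function of $(q,x,a)$. By induction on the steps, its derivatives of positive order in $(x,a)$ exist and are bounded, which justifies It\^o's formula below. We need bounds that do not depend on $\gamma$ or $\beta$. With $\cL=\partial_q+\partial_x^2+2c\Phi_x\partial_x$, differentiation of \eqref{pde} gives
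\begin{gather*}
\cL\Phi_x=0,\qquad\cL\Phi_a=-\rho\Phi_x^2,\qquad\cL\Phi_{xx}=-2c\Phi_{xx}^2,\\
\cL\Phi_{ax}=-2c\Phi_{xx}\Phi_{ax}-2\rho\Phi_x\Phi_{xx},\qquad\cL\Phi_{aa}=-2c\Phi_{ax}^2-4\rho\Phi_x\Phi_{ax}.
\end{gather*}
All derivatives involving $a$ vanish at $q=1$ and on $\{\gamma\ge1\}$.

We evaluate these functions along the diffusion $d\zeta=2c\Phi_x\,dq+\sqrt2\,dB$ with $\zeta_0=x$. The first two equations show that $\Phi_a(0,x)=E\int_0^1\rho\Phi_x^2\,dq\in[0,1]$, and that
$$
\sqrt2\int_0^1\Phi_{xx}\,dB=\Phi_x(1,\zeta_1)-\Phi_x(0,x),\qquad\sqrt2\int_0^1\Phi_{ax}\,dB=\int_0^1\rho\Phi_x^2\,dq-\Phi_a(0,x).
$$
Both right sides lie in $[-1,1]$. Hence
$$
E\int_0^1\Phi_{xx}^2\,dq\le\frac12,\qquad E\int_0^1\Phi_{ax}^2\,dq\le\frac12 .
$$
In the last two equations the right sides vanish outside $\{\gamma<1\}$, and on that interval $|c|\le1$. The Cauchy--Schwarz inequality then gives $|\Phi_{ax}(0,x)|\le3$ and $|\Phi_{aa}(0,x)|\le4$. The third equation gives $|\Phi_{xx}(0,x)|\le E|\Phi_{xx}(q,\zeta_q)|+\Gamma$ for $q\le1/2$. Averaging over these $q$, we get $|\Phi_{xx}(0,x)|\le1+\Gamma$.

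Now $\cP^\beta(\gamma+a\rho,\lambda)$ is the value of $\Phi$ at $q=0$ and $x=\lambda-\int q\gamma-a\int q\rho$, where $0\le\int q\rho\le1/2$. As a function of $a$, it has first derivative bounded by $1$ and second derivative bounded by $C=8+\Gamma$. Therefore
$$
p(a,\lambda)\le\cP^\beta(\gamma+a\rho,\lambda)\le\cP^\beta(\gamma,\lambda)+s_{\gamma,\beta}\,a+Ca^2,\qquad|s_{\gamma,\beta}|\le1 .
$$
Let $\gamma$ run through a minimizing sequence and let $\beta\to\infty$. Passing to a subsequence along which $s_{\gamma,\beta}$ converges, we obtain (iii).

The equality in \eqref{formula} follows from (ii), \eqref{dual} and \eqref{touch}. For the numerical bound take $\gamma=0$ and $\lambda=0.3\sqrt2$. Then $\cP=\sqrt2\,E(Z+0.3)_+$, and
$$
E(Z+0.3)_+=\Psi'(0.3)+0.3\,\Psi(0.3)<0.5668 .
$$
Hence $\bar m^2<8\cdot0.5668^3/8.1<0.4241^2$. \qed

\section{Large and moderate deviations of the minimum energy}
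\label{dev}

\begin{theorem}\label{tails}
Consider the Gaussian case. The function $p(\cdot,\bar\lambda)$ is differentiable at $0$, the constant
\begin{equation}\label{sigma}
\sigma=\big(2\bar\alpha\,\partial_ap(0,\bar\lambda)\big)^{1/2}
\end{equation}
satisfies $\sigma\ge\bar\alpha^2>0$, the limit $\psi(a)$ exists for all $a$, and \eqref{psi} holds.

Moreover there is a continuous function $I:(-\bar m,\infty)\to[0,\infty)$, vanishing only at $0$, with $I(z)\sim z^2/(2\sigma^2)$ as $z\to0$, and with the following property. If $z_N>0$, $z_N\to z\in[0,\infty)$ and $Nz_N^2\to\infty$, then
\begin{align*}
\log P(\Delta_N>Nz_N)&\sim-NI(z_N),\\
\log P(\Delta_N<-Nz_N)&\sim-NI(-z_N)\qquad\text{provided }z<\bar m .
\end{align*}
\end{theorem}

For $z>\bar m$ the second probability is eventually zero, since $M_N\ge0$.

\emph{Proof}:

Let $V$ be a convex $\sqrt N$-Lipschitz function of a standard Gaussian vector, such as $M_N$ or $Y_N(\lambda)$. We define its \emph{profile} to be the rescaled quantile function
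$$
\phi_N[V](x)=\min\big\{t:\ P(V\le Nt)\ge\Psi(\sqrt Nx)\big\}.
$$
Then $V/N$ has the law of $\phi_N[V](Z/\sqrt N)$, and a stochastically larger variable has a larger profile. The profile is nondecreasing, and it is $1$-Lipschitz by the Gaussian isoperimetric inequality. In particular
\begin{equation}\label{med}
\big|\phi_N[V](0)-E(V)/N\big|\le N^{-1/2}.
\end{equation}
Ehrhard's inequality \cite{E} says that $\Psi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. Applied to the sublevel sets of $V$, it shows that the profile is convex. This way of using Ehrhard's inequality is taken from Paouris and Valettas \cite{PV}. Related convexity arguments for spin glasses and Gaussian maxima appear in \cite{C,YC}.

If $V^1,\dots,V^K$ are independent copies of $V$, Jensen's inequality for the profile gives
\begin{equation}\label{jensen}
\phi_{Kn}[V^1+\dots+V^K]\ge\phi_n[V],
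\end{equation}
because the average of $K$ independent copies of $Z/\sqrt n$ has the law of $Z/\sqrt{Kn}$. We abbreviate $\phi_N=\phi_N[M_N]$.

\begin{lemma}[convergence of the profiles]
The limits $\chi_\lambda=\lim_N\phi_N[Y_N(\lambda)]$ and $\phi=\lim_N\phi_N$ exist, locally uniformly on $\R$.
\end{lemma}

\emph{Proof.} By the Lipschitz property and \eqref{med}, the profiles are locally bounded and pointwise convergence is enough. With the natural coupling, $Y_N(\lambda)$ and $\sqrt NM_N$ are nondecreasing in $N$. Hence the lower limits of the profiles can be computed along the multiples $N=Kn$ of any fixed $n$.

Lemma~\ref{slep} and \eqref{jensen} give $\phi_{Kn}[Y_{Kn}(\lambda)]\ge\phi_n[Y_n(\lambda)]$. So these profiles converge to their supremum $\chi_\lambda$. For $M_N$ we have $\phi_N(0)\to\bar m$ by \eqref{med}, and two cases remain.

Case 1: $x>0$.

Let $M_{n,k}$ be the maximum of $H$ over $|\eta|=k$ in a system of size $n$, and let $t_n=\max_k\phi_n[M_{n,k}](x)$. By Lemma~\ref{slep}, $M_{Kn}$ is stochastically larger than a sum of $K$ independent copies of $M_{n,k}$. Thus $\liminf_N\phi_N(x)\ge t_n$ for every $n$. On the other hand, for $0<x'<x$ and large $n$,
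$$
P(m_n>t_n)\le(n+1)\Psi(-\sqrt nx)\le\Psi(-\sqrt nx'),
$$
that is, $\phi_n(x')\le t_n$. Letting $n\to\infty$ and then $x'\uparrow x$ proves convergence.

Case 2: $x<0$.

Let $m_*=\inf_{\lambda>0}g_\lambda(\chi_\lambda(x))$. By \eqref{dual}, $\limsup_N\phi_N(x)\le m_*$. Since $\phi_N\ge0$, it is enough to prove $\liminf_N\phi_N(x)\ge m$ whenever $0<m<m_*$. Put
$$
c(\lambda)=\min_{\alpha>0}\Big(\frac m{\sqrt\alpha}+\lambda\alpha\Big)=3\Big(\frac{m^2\lambda}4\Big)^{1/3}.
$$
This function is increasing and concave, and the minimum is attained at $\alpha=c'(\lambda)=(m/2\lambda)^{2/3}$. Since $g_\lambda(c(\lambda))=m$, we have $\chi_\lambda(x)>c(\lambda)$ for all $\lambda>0$.

Choose $B>0$ with $B^2>x^2+2\log2$, and then $\Lambda>m/2$ with $c'(\Lambda)<1-2B/\Lambda$. The profiles of $Y_n(\lambda)$ are $1$-Lipschitz in $\lambda$. We can therefore fix $n$ and $\varepsilon>0$ such that $\phi_n[Y_n(\lambda)](x)>c(\lambda)+\varepsilon$ on $[m/2,\Lambda+1]$. Let $N=Kn$, let $\widetilde X$ be built from $K$ blocks of size $n$, and put $\tilde y(\lambda)=N^{-1}\max_\eta(\widetilde X(\eta)+\lambda|\eta|)$. By \eqref{jensen},
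\begin{equation}\label{one}
P\big(\tilde y(\lambda)\le c(\lambda)+\varepsilon\big)\le\Psi(\sqrt Nx),\qquad\lambda\in[m/2,\Lambda+1].
\end{equation}

Consider a realization in which, for all $\eta$,
$$
\sqrt{|\eta|/N}\,\widetilde X(\eta)\le mN,\qquad|\widetilde X(\eta)|\le BN .
$$
The one-sided slopes of $\tilde y$ are the smallest and the largest density of a maximizing configuration. They are at most $1=c'(m/2)$. At $\Lambda$ they are at least $1-2B/\Lambda$, by comparison with $\eta=(1,\dots,1)$. So the convex function $\tilde y-c$ attains its minimum over $(0,\infty)$ at some $\lambda_0\in[m/2,\Lambda]$, and $\alpha_0=c'(\lambda_0)$ lies between the densities of two maximizers at $\lambda_0$.

Pass from one of these maximizers to the other by changing one block at a time. All intermediate configurations are maximizers, and each step changes the density by at most $1/K$. One of them thus has a density $\alpha\in[\alpha_0,\alpha_0+1/K]$, whence
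$$
\tilde y(\lambda_0)\le\frac m{\sqrt\alpha}+\lambda_0\alpha\le c(\lambda_0)+\frac\Lambda K .
$$
Rounding $\lambda_0$ up to a multiple $\lambda$ of $1/K$, we get $\tilde y(\lambda)\le c(\lambda)+(\Lambda+1)/K$.

For large $K$, Lemma~\ref{slep}, \eqref{one} and a union bound now give
$$
P(m_N\le m)\le(\Lambda+1)K\,\Psi(\sqrt Nx)+2^{N+1}e^{-NB^2/2}.
$$
For $x<x'<0$ the right side is eventually less than $\Psi(\sqrt Nx')$, so $\phi_N(x')>m$. Letting $x'\downarrow x$ proves the lemma.

We turn to the behavior of the limits at $0$. Suppose that the profiles of variables $V_N$ converge to $\chi$. By Laplace's method, for $a\ne0$,
\begin{equation}\label{lap}
\lim_N\frac{L_a(V_N)}N=\frac1a\max_x\Big(a\chi(x)-\frac{x^2}2\Big)=\chi(0)+\frac a2\chi'(0\pm)^2+o(a),
\end{equation}
where the expansion is for $a\to0\pm$. It holds because the maximum is attained between $0$ and $a$.

Apply this to $Y_N(\bar\lambda)$ and $\chi=\chi_{\bar\lambda}$. Theorem~\ref{var} gives $\chi(0)=y(\bar\lambda)=p(0,\bar\lambda)$ and
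$$
\frac a2\chi'(0\pm)^2+o(a)\le p(a,\bar\lambda)-p(0,\bar\lambda)\le sa+Ca^2 .
$$
Using both signs of $a$ we find $\chi'(0+)^2\le2s\le\chi'(0-)^2$. But $0\le\chi'(0-)\le\chi'(0+)$ by convexity. Hence $\chi'(0)=\sqrt{2s}$ and $\partial_ap(0,\bar\lambda)=s$.

By \eqref{dual} and \eqref{touch}, the convex function $\phi$ lies below $g_{\bar\lambda}\circ\chi$ and touches it at $0$. It is therefore differentiable there, with
$$
\phi'(0)=\sqrt{\bar\alpha}\,\sqrt{2s}=\sigma .
$$
Now \eqref{lap} for $M_N$ gives the existence of $\psi$ and \eqref{psi}.

To see that $\sigma>0$, subtract $b/\sqrt N$ from every coupling, with $b>0$. This is a translation of length $b\sqrt N$, and it lowers $H(\eta)/N$ by $b(|\eta|/N)^2$. Let $t>\max_\alpha(\sqrt\alpha f(\alpha)-b\alpha^2)$. By \eqref{env}, for large $N$ the event $\{m_N\le t\}$ has probability at least $1/2$ under the translated law. By the Neyman--Pearson lemma, its probability under the original law is at least $\Psi(-b\sqrt N)$. Hence
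$$
\phi(-b)\le\max_\alpha\big(\sqrt\alpha f(\alpha)-b\alpha^2\big).
$$
As $b\to0$ the maximizers tend to $\bar\alpha$, which gives $\sigma\ge\bar\alpha^2$. As $b\to\infty$ the right side tends to $0$, which gives $\inf\phi=0$.

Thus $\phi$ is convex, nondecreasing and unbounded, with infimum $0$. It has a continuous inverse on $(0,\infty)$, and we define
$$
I(z)=\tfrac12\big(\phi^{-1}(\bar m+z)\big)^2 .
$$
This function vanishes only at $0$, where it is asymptotic to $z^2/(2\sigma^2)$.

Finally let $w_N=\pm z_N$, with limit $w>-\bar m$. By convexity and convergence of the profiles, for large $N$ the equation $\phi_N(x_N)=E(m_N)+w_N$ has a unique solution, and $x_N\to\phi^{-1}(\bar m+w)$. By \eqref{med}, $\phi_N(x_N)-\phi_N(0)\sim w_N$. So $x_N$ has the sign of $w_N$, and the probability to be estimated equals $\Psi(-\sqrt N|x_N|)$.

It remains to check that $x_N^2/2\sim I(w_N)$. This is clear if $w\ne0$. If $w=0$, convexity gives for every $\delta>0$ and large $N$
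$$
\frac{\phi_N(0)-\phi_N(-\delta)}\delta\le\frac{\phi_N(x_N)-\phi_N(0)}{x_N}\le\frac{\phi_N(\delta)-\phi_N(0)}\delta .
$$
Letting $N\to\infty$ and then $\delta\to0$, we see that the middle term tends to $\sigma$. Hence $x_N\sim w_N/\sigma$, and the theorem follows. \qed

\subsection{Comparison with numerical results}

In the notation of Section~\ref{flu}, $E(Q_N)\le E\|d\|^2/N=E(|\eta^*|^2)/N^2$. Together with Lemma~\ref{qv} and Theorems~\ref{density} and~\ref{tails}, this gives
$$
\bar\alpha^4\le\sigma^2\le\bar\alpha^2 .
$$
With the numerical value $\bar\alpha\approx0.624$ the two bounds are about $0.15$ and $0.39$. Table~1 of \cite{ST} gives $N\Var(m_N)\approx0.214$, $0.217$ and $0.206$ for $N=100$, $200$ and $500$, which suggests $\sigma^2\approx0.21$. For $N=500$ the same table gives $E(m_N)\approx0.4205$, and the bound \eqref{formula} exceeds this by less than one percent. These simulations are not used in the proofs.

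\end{document}
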